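# MEANINGFUL MULTIPLICITY IS HARD TO RESOLVE WITH ONE DECISION LIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor has meaningful multiplicity when another model outperforms it on a target group. Given $k$ groups, each with its own model, some ordering of the group-model pairs yields a decision list that no given model beats on its group. The standard procedure comes within $\varepsilon$ of this guarantee after at most $1/(\varepsilon\mu^*)$ updates, where $\mu^*$ is the mass of the rarest group. We ask whether such an ordering can be found efficiently however rare the groups are. It can if nobody belongs to more than two groups. With three groups per individual the problem is PLS-complete, and neither factor of the update bound can be made polylogarithmic unless PLS is solvable in polynomial time. Even a polynomial-time algorithm for each fixed $\varepsilon$ would solve all of PLS in subexponential time. Two relaxations are tractable for arbitrary groups: we find one list within a factor $2+\eta$ of every group's target error, and an average of at most $k$ lists that meets every target exactly.

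## 1 INTRODUCTION

Anonymous (2027) proposes replacing the search of a Rashomon set with ensembling: when a model beats the risk minimizer on some group, it should be incorporated into the predictor. Their first method is a decision list. It repeatedly finds a group whose own model beats the current list and moves that pair to the front. Groups overlap, so an update for one group can harm another, and every pair must be checked again.

The result is simply a priority order on the groups, with each individual scored by the model of their highest-priority group. However, the bound on the number of updates is inversely proportional to the mass of the rarest group. This is uncomfortable, since small groups are a main reason to care about multiplicity.

*Is this dependence a weakness of the procedure, or is a good priority order hard to find?* We show that it is hard to find, although one always exists. The hardness holds when the hypothesis class is a short explicit list, so that searching the Rashomon set is trivial. It disappears if we may average several priority orders.

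### 1.1 Technical Overview

**Lists as Local Optima.** A list has no multiplicity exactly when moving a pair to the front never lowers its overall loss. The problem therefore belongs to PLS, the class of polynomial local search problems.

**Hardness from Rare Groups.** Reductions in PLS commonly enforce consistency with penalties exponentially larger than the rewards. Here a penalty consists of data points, which enlarge a group and hence the total loss that it tolerates. Each group can therefore interact only with groups of comparable mass. We build a chain of gadgets of geometrically decreasing mass, through which an improvement found by the rarest groups must travel to the largest ones.

**Hardness at Fixed Tolerance.** When $\varepsilon$ is constant, a gadget cannot notice that a small fraction of its data is corrupt, and errors accumulate along the chain. We prevent this by transmitting a locally testable proof of the improvement and correcting it at every step.

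**Algorithms.** If one model outperforms another on the intersection of their groups, the second underperforms the first there by the same amount. This antisymmetry gives both of our exact algorithms. The factor $2+\eta$ comes from scheduling list updates by scale.

### 1.2 Related Work

**Multi-Group Learning.** The goal is that of multi-group learning (Blum & Lykouris, 2020; Rothblum & Yona, 2021). The list update is due to Globus-Harris et al. (2022) and Tosh & Hsu (2022). The latter also show that the order cannot be read off from the masses and errors of the individual pairs. Deng & Hsu (2024) treat hierarchical groups. Zhang et al. (2026) and Okoroafor (2026) improve sample and oracle efficiency, with bounds polynomial in $1/\varepsilon$ and $1/\mu^*$. Ardeshir et al. (2026) prove that it is NP-hard to choose group models that agree on all overlaps. In our problem the models are given, they may disagree, and a solution always exists. We know of no earlier hardness result for it.

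**Local Search and Equilibria.** PLS was introduced by Johnson et al. (1988). Skopalik & Vöcking (2008) prove PLS-hardness of approximate equilibria in congestion games. Their tolerance is relative to a player's current cost, so penalties that are not incurred do not count toward it, whereas ours do. Our update schedule adapts the phases of Caragiannis et al. (2011). Our averaging algorithm applies the ellipsoid-against-hope method (Papadimitriou & Roughgarden, 2008; Jiang & Leyton-Brown, 2015) to a deterministic form of the sleeping-experts rule (Freund et al., 1997).

**Checkable Proofs.** Our proof system is a tensor version of the test for quadratic equations of Arora et al. (1998), combined with Reed–Muller testing (Alon et al., 2005; Bhattacharyya et al., 2010).

## 2 Meaningful Multiplicity and Orderings

An *instance* consists of a distribution $\mathcal D$ on finitely many labeled points, pairs $\mathcal M=(g_i,h_i)_{i\in[k]}$, and a default model $h^*$. Labels and group indicators lie in $\{0,1\}$, and predictions lie in $[0,1]$. Everything is given as a table of rationals in binary.

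Let $\mu_i=\mathbb P[g_i=1]>0$ and $\mu^*=\min_i\mu_i$. The *overlap* is $\max_x\sum_i g_i(x)$. We write $L(f)$ for squared error and $L(f,g)$ for squared error conditional on $g$.

**Definition 2.1 (Resolution).** A predictor $f$ *resolves $\mathcal M$ at level $\varepsilon>0$* if $L(f,g_i)<L(h_i,g_i)+\varepsilon$ for all $i$. It resolves $\mathcal M$ *exactly* if $L(f,g_i)\le L(h_i,g_i)$ for all $i$.

The first condition says that no $h_i$ witnesses $\varepsilon$-meaningful multiplicity on $g_i$. If each $h_i$ is optimal on $g_i$ within a class $\mathcal H$, then no model in $\mathcal H$ does.

An ordering $\sigma$ of $[k]$ defines a list $f_\sigma$. It predicts $h_i(x)$ for the first $i$ with $g_i(x)=1$, and $h^*(x)$ if there is none. Let $\sigma^i$ be $\sigma$ with $i$ moved to the front. Writing $\ell_i$ and $\ell_\sigma$ for the pointwise losses of $h_i$ and $f_\sigma$, we have
$$r_i(\sigma):=\mathbb E[g_i(\ell_\sigma-\ell_i)]=L(f_\sigma)-L(f_{\sigma^i}).\tag{1}$$

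**Definition 2.2 (ListResolution).** Given an instance and $\varepsilon>0$, find $\sigma$ such that $f_\sigma$ resolves $\mathcal M$ at level $\varepsilon$. Equivalently, $r_i(\sigma)<\varepsilon\mu_i$ for all $i$.

By (1), every local minimum of $L(f_\sigma)$ is a solution, so the problem is in PLS. Algorithm 2 of Anonymous (2027) solves it in at most $1/(\varepsilon\mu^*)$ updates.

## 3 Resolving Multiplicity via One List Is Hard

### 3.1 Three Groups per Individual

Our first result treats the two factors of the update bound separately.

**Theorem 3.1.** *ListResolution is PLS-complete for binary predictions and overlap three. This remains true under either one of the following restrictions:*

1. *$\varepsilon=1/k$;*
2. *$\mu^*\ge 1/(2k+1)$.*

Thus, unless PLS is solvable in polynomial time, no algorithm is polynomial in the table size and $1/\varepsilon$. Likewise, none is polynomial in the table size, $1/\mu^*$ and $\log(1/\varepsilon)$.

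### 3.2 Fixed Tolerance

One might hope to escape by fixing the tolerance in advance. Under a stronger assumption about PLS, this also fails.

**Theorem 3.2.** *Suppose that for every fixed $\varepsilon>0$, ListResolution has a polynomial-time algorithm. Then every problem in PLS can be solved in time $2^{O(n^c)}$ on inputs of length $n$, for every $c>0$.*

**Remark 3.3.** In both reductions, $h^*$ is a risk minimizer of $\mathcal H=\{h^*,h_1,\dots,h_k\}$. Each $h_i$ is optimal in $\mathcal H$ on $g_i$ and witnesses multiplicity against $h^*$ at level $2/3$. Both theorems also hold if the list may pair any group with any model of $\mathcal H$.

**Remark 3.4.** The weights on the points matter. An unweighted sample of size $n$ has $\mu^*\ge1/n$, so the standard procedure is polynomial in $n$ and $1/\varepsilon$. Our results on rare groups concern weighted data, such as stratified samples.

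## 4 Resolving Multiplicity Regardless of Group Size

### 4.1 Guarantees via One List

The overlap in Theorem 3.1 is the smallest possible.

**Theorem 4.1.** *If the overlap is at most two, a list that resolves $\mathcal M$ exactly can be found in polynomial time.*

For arbitrary overlap, the usual updates give a multiplicative guarantee if they are scheduled carefully.

**Theorem 4.2.** *For every $\eta\in(0,1]$, a sequence of $O(k^3/\eta^3)$ moves to the front, each chosen in polynomial time, produces an ordering with*
$$L(f_\sigma,g_i)\le(2+\eta)L(h_i,g_i)\qquad\text{for all }i.$$

### 4.2 Exact Resolution via Averaging

Averaging removes both the tolerance and the dependence on group size.

**Theorem 4.3.** *For every instance, one can find in polynomial time at most $k$ orderings $\sigma_s$ and a probability vector $p$ with $\sum_s p_s r_i(\sigma_s)\le0$ for all $i$. The deterministic predictor $f=\sum_s p_s f_{\sigma_s}$ resolves $\mathcal M$ exactly.*

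Suppose the pairs are fixed and this algorithm is run on an i.i.d. sample with $n_i$ points in $g_i$. Hoeffding's inequality, a union bound over groups and orderings, and convexity show that, with probability $1-\delta$, the population excess error on each $g_i$ is $O(\sqrt{(k\log k+\log(1/\delta))/n_i})$.

We leave open whether ListResolution is PLS-complete for some constant $\varepsilon$, and whether the factor two or the number of lists can be reduced.

## A Preliminaries for the Reductions

### A.1 A Chain of Thresholds

We reduce from LocalOpt, the standard circuit formulation of PLS (Johnson et al., 1988). Given circuits $\mathrm{Next}:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^n-1\}$, the task is to find $z$ with $V(\mathrm{Next}(z))\le V(z)$.

Set $T=2n$, $\Delta_{T+2}=0$, $\Delta_{T+1}=1$, and $\Delta_t=\Delta_{t+1}+\Delta_{t+2}$. Since $\Delta_t\ge2\Delta_{t+2}$, we have $\Delta_1\ge2^n$.

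Given strings $z_0,o_1,\dots,o_T$, let $z_t$ be the better of $z_{t-1}$ and $o_t$ under $V$. Let $z_{T+1}=z_{T+2}$ be the better of $z_T$ and $\mathrm{Next}(z_T)$. Ties go to the first string. Call $x$ *$t$-good* if $V(x)\ge V(z_{t-1})+\Delta_t$.

**Lemma A.1.** *Suppose that for each $t\in[T]$, if $z_{t+2}$ is $t$-good then so is $o_t$. Then $z_T$ solves LocalOpt.*

*Proof.* Suppose not. Then $V(z_t)-V(z_{t-1})\ge\Delta_t$ for $t=T+1,T+2$. If this inequality holds at $t+1$ and $t+2$, then $z_{t+2}$ is $t$-good. Hence $o_t$ is $t$-good, and the inequality holds at $t$. At $t=1$ it gives $V(z_1)\ge2^n$, a contradiction. □

### A.2 Ordering Problems

An *ordering problem* has a set of elements and a list of terms $(w,S,S')$, where $w>0$, $S$ is a nonempty set of elements, and $S'\subseteq S$. A term pays $w$ if the first element of $S$ lies in $S'$.

To *play* an element is to move it to the front. Its *gain* is the resulting change in total payoff. Let $\mathrm{wt}(e)$ be the total weight of the terms with $e\in S$. An ordering is *$\varepsilon$-stable* if every $e$ has gain less than $\varepsilon\,\mathrm{wt}(e)$.

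**Lemma A.2.** *Given an ordering problem and positive numbers $M_e\ge\mathrm{wt}(e)$, one can construct in polynomial time an instance with one pair per element and overlap $\max|S|$. For $\varepsilon\le1$, any list resolving it at level $\varepsilon/3$ yields an ordering in which each $e$ has gain less than $\varepsilon M_e$. The claims of Remark 3.3 hold for this construction.*

*Proof.* All labels are $1$, and all predictions are $0$ unless specified. Create the following points, and then normalize their weights.

- For each term, a point of weight $w$, lying in the groups indexed by $S$, with $h_e=1$ for $e\in S'$.
- For each $e$, a private point of weight $2M_e$, lying only in $g_e$, with $h_e=1$.
- A point in no group, as heavy as all the others together, with $h^*=1$.

Overall, $h^*$ has error $1/2$ and every $h_e$ has error at least $1/2$. On $g_e$, the model $h_e$ has error at most $1/3$ and $h^*$ has error $1$. Any binary predictor that errs on the private point has error at least $2/3$ there.

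A resolving list is therefore correct on all private points. So its first rule for $g_e$ uses $h_e$, or else it has no such rule and its default is $h_e$. In the latter case, read the default as a last rule for $g_e$. On all groups, the list then agrees with some $f_\sigma$. By (1), the gain of $e$ in $\sigma$ is less than $(\varepsilon/3)(\mathrm{wt}(e)+2M_e)\le\varepsilon M_e$. □

### A.3 Modules and Circuits

A *module* consists of its own *marker* element $\#$, a *scope* of non-marker elements, and a payoff. It *sees* an element $u$ of its scope if $u$ precedes $\#$, and $s_u$ denotes the indicator of this event. The payoff is a function of these indicators that vanishes when all are zero.

Modules can be written as terms. Expand each summand of the payoff multilinearly in the quantities $1-s_u$. The monomial $\prod_{u\in U}(1-s_u)$ indicates that $\#$ is first in $S=U\cup\{\#\}$. Take $S'=\{\#\}$ for a positive coefficient and $S'=U$ for a negative one. This reproduces the payoff up to an additive constant. In particular, quadratic payoffs give overlap three.

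There are two kinds of play:

- Playing a marker resets its module's payoff to zero and affects no other module.
- Playing any other element $u$ sets $s_u=1$ in all modules and changes no other indicator.

A *variable* is a set of elements called *literals*, each carrying a bit. Its first literal in the ordering is its *true literal*, whose bit is the variable's value. A Boolean variable $v$ has literals $v^0,v^1$. A gate $v$ computing a two-input function $G$ has four literals $v^{\alpha\beta}$, with bits $G(\alpha,\beta)$. Its *correct literal* is the one for which $\alpha,\beta$ are the values of its inputs. The gate is *correct* if this is its true literal.

A module *sees a variable* if it sees one of its literals. It then sees the true literal, so playing the true literal does not affect it.

We use two quadratic penalties. First, $\mathrm{con}(v)$ is the number of pairs of seen literals of $v$. Second, for a gate $v$, we let $\mathrm{sup}(v)$ be the sum, over its literals $u$ and its two inputs, of
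$$s_u(1-\kappa)+\binom{\kappa}{2}.\tag{2}$$
Here $\kappa$ counts the seen literals of that input carrying the bit that $u$ claims for it. Expression (2) is a nonnegative integer. It equals $s_u$ at $\kappa=0$ and vanishes at $\kappa=1$.

Consider a circuit in a module's scope. A play is *useful* if it is the true literal of an unseen circuit input, or the correct literal of an unseen gate whose inputs are seen.

**Lemma A.3.**

1. *If a gate $v$ is seen, $\mathrm{sup}(v)=0$, and $\mathrm{con}$ vanishes on its inputs, then its inputs are seen and $v$ is correct.*
2. *A useful play increases none of the circuit's penalties.*
3. *If there is no useful play, the whole circuit is seen.*

*Proof.* For (1), apply (2) to the true literal of $v$. Each input has a seen literal with the claimed bit. This is its only seen literal, and so it is the true one.

For (2), the played variable goes from zero seen literals to one. This creates no pair and cannot increase (2) for a gate reading it. If the variable is a gate, the two summands for its correct literal have $\kappa\ge1$, so they do not increase either.

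For (3), consider the first unseen variable in topological order. □

A *relay of weight $w$* for a circuit is the module with payoff
$$w(\mathsf{Seen}-b\,\mathsf{Pen}).$$
Here $\mathsf{Seen}$ counts the circuit's seen literals, $\mathsf{Pen}$ sums $\mathrm{con}$ over its variables and $\mathrm{sup}$ over its gates, and $b$ is one more than the size of the scope. If $\mathsf{Pen}>0$, playing the marker gains at least $w$. A useful play raises the relay's payoff by at least $w$.

## B Deferred Proofs from Section 3.1

*Proof of Theorem 3.1.* Represent $z_0,o_1,\dots,o_T$ by Boolean variables. For $t\in[T+2]$, let $R_t$ be a relay of weight $Q^{-2t-1}$ computing $z_t$ from $z_{t-1}$ and, if $t\le T$, from $o_t$. Its outputs are $n$ distinct gates. We choose $Q$ below.

For each $t\in[T]$ we add a module $K_t$, called a *latch*. Its scope contains $o_t$ and a circuit on the inputs $z_{t-1},z_{t+2}$, with three parts.

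- Gates $x_1,\dots,x_n$ copy $z_{t+2}$.
- A subcircuit tests whether $x$ is $t$-good. It ends in an AND gate $A$ whose ancestors include all of $x$ and $z_{t-1}$. Write $a=A^{11}$.
- Gates $p_i$ have inputs $(x_i,A)$.

Write $o_i$ for the $i$th variable of $o_t$, and let $\mathsf{Out}$ count the seen literals of $o_t$. Define
$$\mathsf{Soft}=\mathsf{Out}+\sum_{v\in z_{t+2}}\mathrm{con}(v)+\sum_i\mathrm{sup}(x_i).$$
Let $\mathsf{Hard}$ be the sum of all the other penalties of the circuit, plus
$$\sum_{i\in[n],\,\beta\in\{0,1\}}\Big[s_{o_i^\beta}\big(s_a-s_{p_i^{\beta1}}\big)+s_{p_i^{\beta1}}(1-s_a)\Big].\tag{3}$$
Each summand of (3) lies in $\{0,1\}$. With $\mathsf{Seen}$ and $b$ defined as for relays, the payoff of $K_t$ is
$$Q^{-2t}\big(s_a\mathsf{Out}-2b\,\mathsf{Hard}\big)+Q^{-2t-6}\big(\mathsf{Seen}-b\,\mathsf{Soft}\big).$$

We call these its *heavy* and *light* brackets. A relay has one bracket. All brackets are integer-valued quadratics. Let $Q$ be a polynomially bounded integer at least ten times the sum of the absolute coefficients in the expansion of any bracket. A play then changes each bracket by at most $Q/10$.

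Each element occurs in at most five brackets, whose weights are powers of $Q$ within a factor $Q^7$ of each other. If $w$ is the smallest of these weights, then $\mathrm{wt}(e)\le Q^8w$, and the gain of $e$ is an integer multiple of $w$. Hence no play has positive gain in a $Q^{-8}$-stable ordering.

Fix such an ordering. Every module has nonnegative payoff, so $\mathsf{Pen}=0$ in every relay and $\mathsf{Hard}=0$ in every latch.

**Step 1: if $K_t$ sees $a$, then it sees all of $o_t$, and $o_t$ is $t$-good.** Apply Lemma A.3(1) backward from $A$. The latch sees $x$ and $z_{t-1}$, and the gates of the test are correct. Thus $x$ is $t$-good.

Each $p_i$ is seen. Otherwise playing its correct literal would raise $\mathsf{Seen}$, increase no penalty, and affect no other module. Its only seen literal is therefore $p_i^{x_i1}$. By (3), $o_i^{1-x_i}$ is unseen.

If $o_i^{x_i}$ were also unseen, playing it would gain at least
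$$Q^{-2t}-\tfrac{Q}{10}\big(Q^{-2t-6}+Q^{-2t-1}\big)>0.$$
So it is seen, and $o_t=x$.

**Step 2: every relay sees its whole circuit, and its gates are correct.** We induct on $t$. By Lemma A.3, it suffices to show that every useful play for $R_t$ would have positive gain. Such a play earns at least $Q^{-2t-1}$ in $R_t$. There are three cases.

- *It is a true literal of $z_{t-1}$.* The relay $R_{t-1}$, if present, already sees it. In every other module it belongs to a circuit input, so it causes no loss.
- *It is a true literal of $o_t$.* If $K_t$ sees $a$, the latch is unaffected by Step 1. Otherwise $\mathrm{sup}(p_i)=0$ implies that no $p_i^{\beta1}$ is seen. The heavy bracket is then unaffected, and the light bracket costs at most $Q^{-2t-5}/10$.
- *It is the correct literal of a gate.* Only the gates of $z_t$ occur elsewhere. They occur in $R_{t+1}$, in both brackets of $K_{t+1}$, and in the light bracket of $K_{t-2}$. Each has weight at most $Q^{-2t-2}$, so the loss is at most $\frac4{10}Q^{-2t-1}$.

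**Step 3: if $K_t$ does not see $a$, then $z_{t+2}$ is not $t$-good.** The heavy bracket is zero. Since the payoff is nonnegative, $\mathsf{Soft}=0$, and in particular no literal of $o_t$ is seen.

A useful play for the latch leaves (3) at zero, because $p_i^{\beta1}$ is not useful while $a$ is unseen. It therefore raises the latch's payoff. It harms no other module: the latch's gates are private, and each of its inputs is already seen by any relay that produces it.

Thus there is no useful play, and the circuit is seen and correct. So $x=z_{t+2}$ and $A$ has value zero.

By Steps 1–3 and Lemma A.1, $z_T$ solves LocalOpt.

For restriction 1, add dummy elements with singleton terms until $k\ge3Q^8$, and apply Lemma A.2 with $M_e=\mathrm{wt}(e)$. For restriction 2, let $Z$ be the total weight of all terms and take $M_e=Z$. Then $\mu^*\ge1/(2k+1)$, and resolution at level $Q^{-8}\min_e\mathrm{wt}(e)/(3Z)$ gives a $Q^{-8}$-stable ordering. All numbers have polynomially many bits. □

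## C Deferred Proofs from Section 3.2

Fix an integer $d\ge1$. Implicit constants may depend on $d$. Distances are relative Hamming distances.

### C.1 Proofs That Can Be Corrected Locally

A polynomial $\pi:\mathbb F_2^\nu\to\mathbb F_2$ of degree at most $d$ satisfies
$$\pi(v)=\sum_{\emptyset\ne J\subseteq[d+1]}\pi\Big(v+\sum_{j\in J}u_j\Big)\tag{4}$$
for all $v,u_1,\dots,u_{d+1}$. We use the following converse (Alon et al., 2005; Bhattacharyya et al., 2010): if (4) fails with probability $\xi$ for uniformly random arguments, then $\pi$ is within distance $O(\xi)$ of such a polynomial.

**Lemma C.1.** *Let $\Gamma(z,x)$ be a circuit of size $s$. For some $N=2^{O(s^{5/d})}$, one can construct in time $N^{O(1)}$:*

- *circuits $\mathrm{Ctx}(z)$ and $\mathrm{Enc}(z,x)$ with $N$-bit outputs, and a circuit $\mathrm{Dec}$;*
- *a randomized test on two $N$-bit strings, and randomized correctors $\mathrm{Cor}_i$ for $i\in[N]$.*

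*The test and correctors use $O(\log N)$ random bits and $O(1)$ nonadaptive queries, each uniformly distributed. Call $\pi$ perfect for $z$ if the test always accepts $(\pi,\mathrm{Ctx}(z))$. For all $\xi$ below a positive constant:*

1. *If $\Gamma(z,x)=1$, then $\mathrm{Enc}(z,x)$ is perfect.*
2. *If the test rejects $(\pi,\mathrm{Ctx}(z))$ with probability $\xi$, then $\pi$ is within $O(\xi)$ of a perfect string.*
3. *If $\pi$ is within $\xi$ of a perfect $\pi^*$, then $\mathbb P[\mathrm{Cor}_i(\pi)\ne\pi_i^*]=O(\xi^2)$ for every $i$, and $\Gamma(z,\mathrm{Dec}(\pi))=1$.*

*Proof.* The wire values $w$ of an accepting computation on $z$ are the solutions of a system
$$\sum_{i,j}A_{eij}w_iw_j=c_e(z)$$
over $\mathbb F_2$, where $A$ does not depend on $z$. Pad so that each index ranges over $[q]^d$, with $q=O(s^{1/d})$.

For an array $X$ indexed by $I^d$ and for $r\in(\mathbb F_2^I)^d$, write
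$$X(r)=\sum_iX_i\,r_1[i_1]\cdots r_d[i_d].$$
Grouping digits by position, we regard $w$ and $c$ as arrays with $I=[q]$, and $A$ as an array with $I=[q]^3$. The array $P_{eiji'j'}=A_{eij}w_{i'}w_{j'}$ has $I=[q]^5$.

The definition of $P$ and the system of equations are together equivalent to the identities
$$P(r''\otimes r\otimes r')=A(r'')w(r)w(r'),\qquad P(\tilde r)=c(r).\tag{5}$$
Tensor products are taken within each of the $d$ blocks, and $\tilde r_l[e,i,j,i',j']=r_l[e]\mathbb 1[i=i',j=j']$.

Let $\mathrm{Enc}$ output the truth table of $(r,R)\mapsto w(r)+P(R)$, and let $\mathrm{Ctx}$ output that of $(r,R)\mapsto c(r)$. Thus $N=2^{d(q+q^5)}$.

Conversely, any polynomial $\pi$ of degree at most $d$ defines an array $w$ by $w(r)=\sum_{J\subseteq[d]}\pi(r_J,0)$, where $r_J$ zeroes the blocks outside $J$. Indeed, exactly the monomials with one variable from each block survive this sum. It defines $P$ in the same way. For an encoding, this recovers the original arrays.

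The test checks (4) and (5) at random arguments. It obtains each value of $\pi$ needed for (5) from the right side of (4), with fresh random $u_j$. It reads $c(r)$ from the second string at $(r,R)$ with $R$ uniform. Every query is uniform, and claim 1 holds.

For claim 2, take a polynomial $\pi^*$ within $O(\xi)$ of $\pi$. The test rejects $\pi^*$ with probability $O(\xi)$. If an identity in (5) failed for $\pi^*$, it would fail with probability at least $2^{-3d}$, since both sides have degree at most $3d$. So $\pi^*$ is perfect.

For claim 3, let $\mathrm{Cor}_i$ take the majority of three independent evaluations of the right side of (4) at position $i$. Each errs with probability $O(\xi)$. The decoder recovers $\pi^*$ by taking the majority output of each corrector over all random strings, and reads $x$ from its array $w$. □

### C.2 The Reduction

*Proof of Theorem 3.2.* Apply Lemma C.1, with a common $N$, to the circuits $\Gamma_t(z,x)=\mathbb 1[V(x)\ge V(z)+\Delta_t]$.

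**The circuit.** Build a circuit with Boolean inputs $z_0$ and $\pi_1,\dots,\pi_T\in\{0,1\}^N$. It computes $o_t=\mathrm{Dec}(\pi_t)$ and all the $z_t$. By inserting copy gates, assign levels so that each gate at level $j$ reads level $j-1$ and each variable feeds at most two gates. We also arrange that for each $t$ there are levels $\alpha_t<\beta_t$ with:

- $\pi_t$ entering at level $\alpha_t$;
- $\mathrm{Enc}(z_{t-1},z_{t+2})$ output at level $\beta_t$;
- a copy of $\mathrm{Ctx}(z_{t-1})$ output at each level from $\alpha_t-1$ to $\beta_t-2$.

Output gates are distinct and feed no gate. The size is $N^{O(1)}$. Give each gate at level $j$ its own one-gate relay of weight $Q^{-j}$.

**The ladders.** Fix $t$. Let $\pi^{(\alpha_t)}=\pi_t$, let $\pi^{(\beta_t)}$ be the encoding output, and add $N$ Boolean variables $\pi^{(j)}$ at each level in between.

For $\alpha_t<j\le\beta_t$, add a module called *rung $j$*. Its scope consists of a private element $a$, the *inputs* $\pi^{(j)}$, the *outputs* $\pi^{(j-1)}=(v_1,\dots,v_N)$, and the *context*, which is the copy of $\mathrm{Ctx}(z_{t-1})$ at level $j-2$. The rung is *active* if it sees $a$. Its *view* of a variable is $1$ if it sees a literal with bit $1$, and $0$ otherwise. Define:

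- $\mathsf{Rej}$, the probability that the test rejects the viewed inputs and context;
- $\mathsf{Unc}$, the fraction of context variables without exactly one seen literal;
- $\mathsf{Err}_i^\beta$, the probability that $\mathrm{Cor}_i$ does not return $\beta$ on the viewed inputs;
- $\mathsf{In}$, the number of seen input and context variables;
- $\mathsf{Junk}$, the number of those with several seen literals, plus the number of seen output literals.

The payoff is $N(Q^{-j+1}s_aF+Q^{-j-1}F')$, where
$$F=1-B^2(\mathsf{Rej}+\mathsf{Unc})+\frac1N\sum_{i,\beta}s_{v_i^\beta}\big(1-B^3\mathsf{Err}_i^\beta\big),\qquad F'=\frac{\mathsf{In}-B^5\mathsf{Junk}}N.$$

**The constants.** First choose $B$ large in terms of $d$. Expand all probabilities as averages over random strings. Each summand involves constantly many indicators, so there are $N^{O(1)}$ terms. Since queries are uniform, the total coefficient weight involving any one literal in $Ns_aF$, in $NF'$, or in a relay's bracket is at most a constant $C=C(d,B)$. Choose $Q$ much larger than $C$.

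Up to factors depending on $d,B,Q$, a literal or relay marker at level $j$ has $\mathrm{wt}$ at most $Q^{-j}$. The marker and the element $a$ of rung $j$ have $\mathrm{wt}$ at most $NQ^{-j}$. So for a constant $\varepsilon=\varepsilon(d)>0$, their gains in an $\varepsilon$-stable ordering are less than $Q^{-j-3}$ and $NQ^{-j-1}$, respectively.

Fix such an ordering. Every relay has $\mathsf{Pen}=0$. Considering the rung markers and using $F'\le2$, we see that active rungs have $F\ge-1$ and inactive rungs have $F'\ge-1$.

**Step 1.** *Suppose rung $j$ is active, its context has the right value, and rung $j-1$ is absent or inactive. Then it sees all its outputs, and their value is within $8B^{-3}$ of a perfect string.*

From $F\ge-1$ we obtain
$$\mathsf{Rej}+\mathsf{Unc}\le4B^{-2},\qquad \frac1N\sum_{i,\beta}s_{v_i^\beta}\mathsf{Err}_i^\beta\le4B^{-3}.\tag{6}$$
The viewed context is within $\mathsf{Unc}$ of its value. By Lemma C.1, the viewed input is within $O(B^{-2})$ of a perfect $\pi^*$, and
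$$\mathsf{Err}_i^{\pi_i^*}=O(B^{-4})\le B^{-3}/2.$$

Playing an unseen $v_i^{\pi_i^*}$ would gain at least $Q^{-j+1}/2-3CQ^{-j}$, contradicting stability. So all these literals are seen. Each opposite literal has $\mathsf{Err}\ge1/2$, so by (6) at most $8B^{-3}N$ of them are seen. All other outputs have value $\pi_i^*$.

**Step 2.** *Every gate is correct and seen by its relay, except possibly an encoding output read by an active rung.*

We induct on the level $j$. A useful play earns at least $Q^{-j}$ in the gate's relay. By Lemma A.3, it suffices to show that it loses at most $2CQ^{-j-1}$ elsewhere.

Consider the true literal of an input to the gate. Any relay producing this input already sees it, and other relays reading it lose nothing. If the input belongs to some $\pi_t$, it is also an output of rung $j=\alpha_t+1$. An inactive rung loses at most $CQ^{-j-1}$. An active one already sees it by Step 1, since its context is right by induction.

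Now consider the correct literal of the gate. The gate is read by at most two relays at level $j+1$, or as context by a rung $j+2$, or as input by an inactive rung $j$. Each case has the required bound.

**Step 3.** *If $z_{t+2}$ is $t$-good, every rung of ladder $t$ is active.*

Otherwise, let $j$ be the largest index of an inactive rung. Its context is right. Its input is within $8B^{-3}$ of a perfect string, by Step 2 if $j=\beta_t$ and by Step 1 otherwise.

By the same steps, each input or context variable is seen by the only other module containing it. If rung $j$ did not see such a variable, playing its true literal would gain $Q^{-j-1}$, contradicting stability. Thus $\mathsf{In}=2N$, and $F'\ge-1$ gives $\mathsf{Junk}\le3B^{-5}N$.

It follows that $\mathsf{Rej}+\mathsf{Unc}=O(B^{-3})$, and so
$$F\ge1-O(B^{-1})-3B^{-2}\ge\tfrac12.$$
Playing $a$ then gains at least $NQ^{-j+1}/2$, a contradiction.

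**Conclusion.** If $z_{t+2}$ is $t$-good, Steps 3 and 1 place $\pi_t$ within $8B^{-3}$ of a perfect string. Then $o_t=\mathrm{Dec}(\pi_t)$ is $t$-good. By Lemma A.1, $z_T$ solves LocalOpt.

Lemma A.2 now reduces LocalOpt instances of size $s$ to ListResolution at the fixed level $\varepsilon(d)/3$, in time $2^{O(s^{5/d})}$. Since $d$ is arbitrary and LocalOpt is PLS-complete, the theorem follows. □

## D Algorithms and Deferred Proofs from Section 4

*Proof of Theorem 4.1.* Let $w_{ji}=\mathbb E[g_ig_j(\ell_j-\ell_i)]=-w_{ij}$. With overlap at most two, $r_i(\sigma)$ is the sum of $w_{ji}$ over the $j$ preceding $i$.

For any nonempty set $R$ of pairs, $\sum_{i,j\in R}w_{ji}=0$. Hence some $i\in R$ has $\sum_{j\in R}w_{ji}\le0$. Starting with $R=[k]$, place this $i$ last among $R$ and recurse on $R\setminus\{i\}$. □

*Proof of Theorem 4.2.* Write $\nu_i=\mathbb E[g_i\ell_i]$, and let $c_i=\mathbb E[g_i\ell_\sigma]$ for the current ordering. Moving $i$ to the front lowers the overall loss by $c_i-\nu_i$ and raises any $c_j$ by at most $\nu_i$.

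Set $\theta=\eta/3$, $\Lambda=4k/\theta^2$ and $\tau_b=\Lambda^{-b}$. *Band $b$* consists of the pairs with $\tau_{b+1}<\nu_i\le\tau_b$. For $b=0,1,\dots$, run the following phase, skipping it when bands $b-1$ and $b$ are both empty.

1. Move each pair of band $b$ to the front once.
2. While possible, move a pair of band $b$ with $c_i>(1+\theta)\nu_i$, or a pair of band $b-1$ with $c_i>(2+2\theta)\nu_i$.

Finally, move the pairs with $\nu_i=0$ to the front. This gives them zero loss and harms nobody.

Phase $b$ begins with $c_i\le(1+\theta)\nu_i$ throughout band $b-1$. After step 1, the loss incurred on the union of the groups of band $b$ is at most $k\tau_b$, and the loss elsewhere is unchanged.

Consider any initial segment of step 2. Let $S$ and $S'$ sum $\nu_i$ over its moves from bands $b-1$ and $b$, respectively, with repetitions. The region that these moves affect starts with loss at most $k\tau_b+(1+\theta)S$. They lower its loss by at least $(1+2\theta)S+\theta S'$. Since losses are nonnegative,
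$$S+S'\le k\tau_b/\theta.$$

Each move has $\nu_i>\tau_{b+1}$, so step 2 makes at most $k\Lambda/\theta$ moves. There are at most $2k$ phases, which gives the bound on the number of moves.

Including step 1, phase $b$ raises any $c_j$ by at most $2k\tau_b/\theta$. A pair $i$ of band $b$ ends phase $b+1$ with $c_i\le(2+2\theta)\nu_i$. Later phases add at most
$$\sum_{b'\ge b+2}2k\tau_{b'}/\theta\le4k\tau_{b+2}/\theta=\theta\tau_{b+1}<\theta\nu_i.$$
Thus $c_i\le(2+\eta)\nu_i$ at the end. □

**Lemma D.1.** *Given a rational vector $\lambda\ge0$, one can find in polynomial time an ordering with $\lambda\cdot r(\sigma)\le0$.*

*Proof.* Build the ordering from the front. Let $R$ be the set of unplaced pairs, and let $U$ indicate the points in no placed group. If $j\in R$ is placed next, the points routed to it contribute
$$a_j=\sum_{i\in R}\lambda_i\,\mathbb E[Ug_ig_j(\ell_j-\ell_i)]$$
to $\lambda\cdot r(\sigma)$.

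By antisymmetry, $\sum_{j\in R}\lambda_ja_j=0$. If $\lambda$ vanishes on $R$, then every $a_j$ is zero. In either case some $a_j\le0$, and we place that pair next. Summing the contributions proves the lemma. □

*Proof of Theorem 4.3.* Consider the system
$$\lambda\ge0,\qquad \lambda\cdot r(\sigma)\ge1\quad\text{for all }\sigma.$$
Its inequalities have polynomial encoding length. For every $\lambda$ we can find a violated one, either a sign constraint or the one supplied by Lemma D.1.

Given a separation oracle and a bound on the encoding length of the inequalities, the ellipsoid method decides emptiness of a rational polyhedron in polynomial time (Grötschel et al., 1988, Chapter 6). Run it on this system. The same run is valid for the subsystem consisting of the sign constraints and the polynomially many orderings $\sigma_s$ returned by the oracle. That subsystem is therefore also infeasible.

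By Farkas' lemma, some probability vector $p$ has $\sum_sp_sr(\sigma_s)\le0$. Compute an optimal vertex of the linear program
$$\min u\quad\text{subject to}\quad \sum_sp_sr_i(\sigma_s)\le u\ \ (i\in[k]),\qquad\sum_sp_s=1,\qquad p\ge0.$$
Its value is at most zero. There are $k+1$ constraints besides $p\ge0$, and $u$ is free, so at most $k$ coordinates of $p$ are positive.

Finally, convexity of squared error gives
$$\mu_i\big(L(f,g_i)-L(h_i,g_i)\big)\le\sum_sp_sr_i(\sigma_s)\le0.\qquad\square$$

## E Declaration of LLM Usage

The results and text of this paper were produced by Claude, a language model.
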